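# A Fixed-Parameter Algorithm for Learning Arbitrary Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) can be learned efficiently when their parameters are well conditioned. Without such a condition, known algorithms have running times whose degree in the sequence length grows with the size of the model. We show that this growth is avoidable. Every HMM with $k$ states and $n$ output symbols can be properly learned from independent sequences of length $T$, to $L_1$ error $\epsilon$, in time $2^{\mathrm{poly}(k,n)}+(T/\epsilon)^{C}$, where $C$ is an absolute constant. No rank, separation, mixing or stationarity condition is needed. If learning parity with noise is hard, then neither $k$ nor $n$ can be moved into the polynomial term. The algorithm keeps a short list of semialgebraic sets of parameters and refines it on longer and longer blocks. The length of the list is controlled by a bound from the theory of bounded-width branching programs.

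## 1 Introduction

An HMM describes a distribution on arbitrarily long sequences using few parameters. With $k$ states and $n$ symbols there are $O(k^2n)$ of them, and the number of samples needed to learn the distribution is correspondingly modest (Abe and Warmuth, 1992). The difficulty is computational. Spectral algorithms are efficient when certain matrices of short-window probabilities are well conditioned. For general models one can search a grid of parameters, which takes time $(knT/\epsilon)^{O(k^2n)}$.

Some superpolynomial dependence on the model size is expected, because HMMs can encode noisy parities (Kearns et al., 1994; Mossel and Roch, 2006). That reduction needs a large model, however, and in many applications the model is small while the sequences are long. This leaves a basic question. Must the model size appear in the *exponent* of $T$, or is learning HMMs fixed-parameter tractable? To our knowledge this was open even for binary outputs.

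We prove that the problem is fixed-parameter tractable in $(k,n)$, and we give two complementary results. The first says that the distance between two $k$-state HMMs grows by a factor of at most $(kT/\ell)^{O(k)}$ between lengths $\ell$ and $T$. The exponent must be linear in $k$, so a fixed-parameter algorithm cannot simply match short windows. The second says that, under the standard noisy parity assumption, the problem is not fixed-parameter tractable in $k$ alone.

The algorithm works with the joint law of a block of symbols and the hidden states at its two ends. Suppose this law is nearly constant on a set of parameters. Then the law of a longer block is close to a low-degree polynomial on that set. We can therefore fit the data on the set, and subdivide it, using real algebraic geometry.

The danger is that the number of sets multiplies at every scale, since the data cannot reveal the hidden states. Most of the analysis goes into ruling this out. Apart from $O(k)$ short ranges of scales, two nearby models that both fit the data also stay close in their hidden behavior. The underlying reason is that a machine with few states cannot greatly amplify a small change in the bias of its coins.

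### 1.1 Related Work

Polynomial-time algorithms under singular value conditions were given by Mossel and Roch (2006) and by Hsu, Kakade and Zhang (2012). We use the operator form of an HMM and, as the latter paper does, the additive accumulation of $L_1$ errors along operator products. Liu and Moitra (2025) need no conditioning assumption, but their learner makes conditional queries.

The closest results without assumptions or queries concern prediction. Han, Jiang and Wu (2024) obtain optimal prediction risk from a trajectory of length $T$ in time $T^{O(k^2+kn)}$. Sharan et al. (2018) obtain small average prediction error from short windows, at a cost exponential in the inverse error. Lemma 10 adapts their information argument. Both papers give lower bounds for large alphabets from assumptions on random constraint satisfaction. Our lower bound is a variant that needs only noisy parity.

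Several techniques come from elsewhere. Li and Schmidt (2017) used polynomial inequalities to learn univariate Gaussian mixtures properly. Repeated polynomial approximation and subdivision is familiar from Yomdin (1987). The determinant exchanges in Lemma 3 are those of Awerbuch and Kleinberg (2008). The limits of small machines in detecting bias were established by Brody and Verbin (2010) and Steinberger (2013), and we use the Fourier formulation of Chattopadhyay et al. (2018). Finally, it is classical that windows of length $2k-1$ determine an HMM's distribution exactly (Paz, 1971). Our quantitative counterpart compares two norms in a common basis, following an idea of Bochi (2003).

## 2 Preliminaries

### 2.1 Hidden Markov Models

An HMM with $k\ge2$ states is a pair $\theta=(\pi,A)$. The row vector $\pi$ is the initial distribution. For each symbol $x$, the entry $A_x[i,h]$ is the probability of emitting $x$ and moving to state $h$ when in state $i$. Models with separate transition and emission matrices are a special case. For a word $w=x_1\cdots x_L$, put $A_w=A_{x_1}\cdots A_{x_L}$ and define three distributions:
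$$
P^L_\theta(w)=\pi A_w\mathbf 1,\qquad P^L_{\theta,i}(w)=(A_w\mathbf 1)_i,\qquad H^L_{\theta,i}(w,h)=A_w[i,h].
$$
Only the first is observable. The second fixes the initial state, and the third also records the final state.

### 2.2 Notation

We write $\|\cdot\|$ for the $L_1$ norm, and $Q(\phi)$ for the expectation of $\phi$ under $Q$. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute unless stated otherwise.

A *kernel* $K$ assigns to each state $i$ a signed measure $K_i$ on pairs (word, state). Kernels are multiplied by concatenating words and summing over the intermediate state. Thus $H^{lL}_\theta=(H^L_\theta)^l$. The norm $\|K\|=\max_i\|K_i\|$ is submultiplicative. For stochastic kernels, telescoping gives
$$
\|(K^l)_i-(K'^l)_i\|\le\sum_{t<l}\mathbb E\,\|K_{h_t}-K'_{h_t}\|,\tag{1}
$$
where $h_0=i,h_1,\dots$ evolves according to $K$. If $\pi$ is stationary for this chain, then
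$$
\Pr[h_t=h\mid h_0=i]\le\pi_h/\pi_i.\tag{2}
$$
For a row vector $c$, let $V_L(c)=\sum_{|w|=L}|cA_w\mathbf 1|$. This seminorm is nondecreasing in $L$ and is at most $\|c\|$.

### 2.3 Learning Model

The learner knows $k,n,T,\epsilon$ and receives independent samples from $P^T_{\theta^0}$, for an arbitrary unknown HMM $\theta^0$. It must output a $k$-state HMM whose law at length $T$ is within $\epsilon$ of $P^T_{\theta^0}$. Running time counts bit operations.

### 2.4 Results Used

**Fact A** (Renegar, 1992; Basu, Pollack and Roy, 2006). Any $M$ polynomials of degree at most $d$ in $D$ variables realize at most $(CMd)^D$ sign patterns. If their coefficients are rationals with $\tau$ bits, the patterns can be listed in time $(Md)^{O(D)}\mathrm{poly}(\tau)$. Within the same bound, a point realizing each pattern can be approximated to $\tau$ bits.

**Fact B** (Scheffé tournament; Devroye and Lugosi, 2001). Suppose we have samples from $P$, and $M$ distributions $Q_a$ that we can sample and evaluate. With $\mathrm{poly}(M,1/\zeta,\log(1/\eta))$ samples and evaluations, and with probability $1-\eta$, we can select one within $9\min_a\|Q_a-P\|+\zeta$ of $P$.

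**Fact C** (Chattopadhyay et al., 2018, at Fourier level one). Let $f:\{\pm1\}^l\to\{0,1\}$ be computed by an ordered read-once branching program of width $k$. If $m\ge\max\{l,2\}$, then $\sum_t|\hat f(\{t\})|\le(C\log m)^k$.

## 3 Polynomial Representations of Hidden Markov Models

### 3.1 Definition

**Scales.** Put $D=k^2(n+1)+k$ and $S=1000kD$. Let $s$ be the least integer with $s\ge\max\{S^3,C_0\}$ and $2^{Ss^2}\ge(T/\epsilon)^2$, where $C_0$ is a large absolute constant. Define
$$
m=2^{s^2},\qquad N=m^S,\qquad u=(\log_2N)^2,\qquad \nu=2^{-u},
$$
$$
L_j=m^j,\qquad \rho_j=N^{-1}m^{-100(S-j)}\quad(0\le j\le S),\qquad \zeta_j=m^2\rho_{j-1}=m^{-98}\rho_j\quad(j\ge1).
$$
Since $N\le2^{O(S^7)}+(T/\epsilon)^8$, our goal is time $\mathrm{poly}(N)$.

Our polynomials have degree at most $d=(202S)^S+u^2$. Let $r\le(d+1)^D$ be the number of monomials of degree at most $d$ in $D$ variables. We have $\log u=O(\log s)$ and $\log r=O(S^2\log s)$, so
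$$
(Cdkr)^{DS}\le m^{1/10}\qquad\text{and}\qquad (Cu)^{CsS}\le m.\tag{3}
$$
We use (3) freely to absorb lower-order factors into one power of $m$.

**Restarts.** Suppose $T\ge u^2$; shorter sequences are treated directly in Section 5.3. Put $p=u/T$ and add a new symbol $\#$. From an HMM $\theta^0=(\pi^0,A^0)$, form
$$
B_x=(1-p)A^0_x,\qquad B_\#=p\,\mathbf 1\pi^0,\qquad A_y=(1-k(n+1)\nu)B_y+\nu\,\mathbf 1\mathbf 1^\top,
$$
where $y$ ranges over all $n+1$ symbols. The chain $B$ restarts with probability $p$ at each step. The chain $A$ also makes a uniformly random move with a tiny probability. Let $\pi$ be the stationary distribution of $A$.

Let $\Theta\subset[\nu,1]^D$ be the set of all pairs $(\pi,A)$ obtained in this way. It is described by $O(D)$ linear and quadratic conditions. Let $\theta^*\in\Theta$ be the image of the target.

**Cells.** Cut each interval $[2^{-a},2^{1-a})$, for $0\le a\le u$, into $m^2$ equal half-open parts. Products of these parts form boxes. A *cell of level $0$* is a nonempty intersection of $\Theta$ with a box.

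In a given box, let $\omega_i$ be the lower endpoint for $\pi_i$, so that $\omega_i\le\pi_i\le2\omega_i$. Call state $i$ *$j$-heavy* if $\omega_i\ge\rho_j$. For $j\ge1$, a *cell of level $j$* is a nonempty subset $Z$ of a cell of level $j-1$ such that
$$
\|H^{L_j}_{\theta,i}-H^{L_j}_{\theta',i}\|\le m^{-2}\quad\text{for all }\theta,\theta'\in Z\text{ and all $j$-heavy }i.\tag{4}
$$
Cells of level $0$ also satisfy (4).

A family of distributions $Q_\theta$ is *$\zeta$-polynomial on $Z$* if $\|Q_\theta-G(\theta)\|\le\zeta$ on $Z$ for some polynomial $G(\theta)=\sum_\alpha\theta^\alpha G_\alpha$ of degree at most $d$. The coefficients $G_\alpha$ are signed measures, and we require $\sum_\alpha\|G_\alpha\|\le2^m$.

### 3.2 Basic Properties

The first lemma shows that it suffices to learn $\theta^*$.

**Lemma 1.** *A sample from $P^N_{\theta^*}$ can be simulated, with error probability $N^2\nu$, from $O(N)$ samples of the target. If $\theta\in\Theta$ and $\|P^N_\theta-P^N_{\theta^*}\|\le1/N$, then the HMM underlying $\theta$ is within $\epsilon/2$ of the target at length $T$.*

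The law of a block of length $L_j$ is a polynomial of degree about $L_j$ in the parameters. On a cell, a much smaller degree suffices.

**Lemma 2.** *On a cell of level $j-1$, the family $P^{L_j}_\theta$ is $\zeta_j$-polynomial. For each $j$-heavy state $i$, the family $H^{L_j}_{\theta,i}$ is $m^{-98}$-polynomial.*

These polynomials have exponentially many output coordinates. The next lemma replaces them by a few scalar polynomials, which we call a *sketch*.

**Lemma 3.** *Let $Z$ be a set of HMM parameters described by at most $m$ polynomial conditions of degree at most $d$, with $\mathrm{poly}(m)$-bit coefficients. Let $Q_\theta$ be $P^L_\theta$ or $H^L_{\theta,i}$, where $L\le N$, and suppose it is $\zeta$-polynomial on $Z$, where $\rho_0\le\zeta\le1$. In time $\mathrm{poly}(N)$, with probability $1-2^{-N}$, we can find at most $r$ efficiently computable $\pm1$-valued functions $\phi_b$, and polynomials $q_b$ of degree at most $d$ with $\mathrm{poly}(m)$-bit coefficients, such that for all $\theta,\theta'\in Z$,*
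$$
|q_b(\theta)-Q_\theta(\phi_b)|\le m\zeta,\qquad
\|Q_\theta-Q_{\theta'}\|\le m\max_b|q_b(\theta)-q_b(\theta')|+m\zeta.\tag{5}
$$

### 3.3 Proofs

*Proof of Lemma 1.* Started from $\pi^0$, the chain $B$ emits independent prefixes of target sequences, with geometric lengths, separated by $\#$. A prefix is longer than $T$ with probability at most $e^{-u}$. We simulate $T+N$ steps and discard the first $T$.

Couple this process with the stationary chain $A$, using the same restart times. The two agree from the first restart onward, unless $A$ makes a random move. A restart occurs in the first $T$ steps except with probability $e^{-u}$. The total error probability is at most $N^2\nu$.

For the second claim, let $\ell=\lfloor1/p\rfloor\ge u$. From any initial state, $B$ begins with $\#w$ with probability $p(1-p)^\ell P^\ell_{\theta^0}(w)$, for each word $w$ of length $\ell$ over the original alphabet. Here $p(1-p)^\ell\ge1/(4T)$. After accounting for the random moves, the two underlying HMMs are therefore within $8T/N$ at length $\ell$. Theorem 5, which is proved independently in Appendix A, bounds their distance at length $T$ by
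$$
(2Ck^5u)^{2k}\cdot 8T/N\le mT/(2N)\le\epsilon/2.\qquad∎
$$

*Proof of Lemma 2.* Put $t=202S$. We construct polynomial kernels $G_j$, of degree at most $t^j$, such that on a cell of level $j-1$,
$$
\sum_i\pi_i\|H^{L_j}_{\theta,i}-G_j(\theta)_i\|\le\zeta_j.
$$
Start with $G_0=H^1_\theta$ and $\zeta_0=0$.

Let $Z$ have level $j$, and let $G=G_j(\theta)$ come from its parent. Fix $\theta_1\in Z$, and write $H=H^{L_j}_\theta$ and $\bar H=H^{L_j}_{\theta_1}$. Let $\Pi$ set to zero the rows that are not $j$-heavy. Then $\|\Pi(H-G)\|\le\zeta_j/\rho_j\le m^{-98}$. We make three approximations, and measure each in the $\pi$-weighted norm.

1. Replace $H^m$ by $(\Pi H)^m$. By stationarity, the error is at most $2mk\rho_j$.
2. Replace this by $(\Pi G)^m$. Telescope with the factors $\Pi H$ on the left. The error is at most $m\zeta_j(1+m^{-98})^m\le2m\zeta_j$.
3. Write $\Pi G=\Pi\bar H+\Delta$, where $\|\Delta\|\le2m^{-2}$ by (4). Expand the $m$th power and drop the terms with more than $t$ factors $\Delta$. The error is at most $\sum_{l>t}(2/m)^l\le\rho_0$.

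The result is $G_{j+1}$, and the total error is at most $m^2\rho_j=\zeta_{j+1}$.

The sum $W_j$ of the coefficient norms of $G_j$ satisfies $W_0\le D$ and $W_{j+1}\le(2m(W_j+1))^t$. Hence $kW_j\le2^m$ for all $j\le S$. The first claim follows by averaging the rows with weights $\pi$ and summing out the final state. The second follows by dividing by $\pi_i\ge\rho_j$. ∎

*Proof of Lemma 3.* We first express the family in terms of a few of its members. Let $v(\theta)\in[0,1]^r$ be the vector of monomials. Maintain a basis of $\mathbb R^r$, initially $2^{-2m}$ times the standard basis. Let $c_a(\theta)$ be the coordinates of $v(\theta)$ in this basis. They are polynomials in $\theta$.

While some $\theta\in Z$ has $|c_a(\theta)|>3$ for some $a$, use Fact A to find a rational HMM $\theta_a$ within $2^{-m^2}$ of such a point. Replace the $a$th basis vector by $v(\theta_a)$. The coefficients of $c_a$ are at most $2^{O(mr)}$, so $|c_a(\theta_a)|\ge2$, and the absolute determinant at least doubles. It never exceeds $r!$, so there are $O(mr)$ exchanges.

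At termination, $|c_a|\le3$ on $Z$. The approximating polynomial $G$ is linear in $v(\theta)$, and the remaining initial basis vectors contribute at most $3\cdot2^{-m}\le\zeta$ to it. Also $\|G(\theta_a)-Q_{\theta_a}\|\le2\zeta$, because the rounding is negligible. Summing over the replaced indices only, we get
$$
\Big\|Q_\theta-\sum_ac_a(\theta)Q_{\theta_a}\Big\|\le8r\zeta\qquad(\theta\in Z).\tag{6}
$$

We next choose the tests. For a $\pm1$-valued function $\phi$, let $z(\phi)=(Q_{\theta_a}(\phi))_a$. Maintain a basis $(z_b)$, initially $\zeta$ times the standard basis, with dual basis $(y_b)$. Consider two kinds of candidate vectors:

- the initial basis vectors;
- for each $b$, a Monte Carlo estimate, with $L_1$ error at most $\zeta$, of $z(\phi)$ for $\phi=\operatorname{sign}\sum_ay_b[a]Q_{\theta_a}$. This $\phi$ maximizes $|y_b\cdot z(\phi)|$.

While a candidate has a coordinate larger than $2$ in absolute value, exchange it into the basis. There are $O(r\log(r/\zeta))$ exchanges.

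At termination, $\|y_b\|_\infty\le2/\zeta$, and so $|y_b\cdot z(\phi)|\le4$ for every $b$ and every $\phi$. Consequently, for every vector $c$,
$$
\Big\|\sum_ac_aQ_{\theta_a}\Big\|=\max_\phi c\cdot z(\phi)\le4\sum_b|c\cdot z_b|.\tag{7}
$$
For each $z_b$ that is an estimate of some $z(\phi_b)$, set $q_b(\theta)=c(\theta)\cdot z_b$. By (6), $|q_b(\theta)-Q_\theta(\phi_b)|\le11r\zeta$. Applying (6) and (7) with $c=c(\theta)-c(\theta')$ gives
$$
\|Q_\theta-Q_{\theta'}\|\le4r\max_b|q_b(\theta)-q_b(\theta')|+40r\zeta.\qquad∎
$$

## 4 Fixed-Parameter Learning of Hidden Markov Models

### 4.1 Algorithm

The algorithm draws samples from $P^N_{\theta^*}$ using Lemma 1.

> **Algorithm RefineCells**
>
> Start with the list of all cells of level $0$. For $j=1,\dots,S$:
>
> 1. **Fit.** On each listed cell, sketch the family $P^{L_j}_\theta$. Use the data to estimate each $P^{L_j}_{\theta^*}(\phi_b)$ within $\zeta_j$. Restrict the cell to the points where every $q_b$ is within $2m\zeta_j$ of its estimate. Discard empty cells.
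> 2. **Prune.** Take a finely rounded representative of each cell. Run the Scheffé tournament on their laws at length $L_j$, with accuracy $\zeta_j$. Estimate the distance from each representative to the winner within $\zeta_j$, and discard its cell if the estimate exceeds $62m^2\zeta_j$.
> 3. **Split.** On each remaining cell, sketch $H^{L_j}_{\theta,i}$ for every $j$-heavy $i$. Partition the cell according to the values $\lfloor m^4q_b(\theta)\rfloor$ of all these sketches. The nonempty parts form the new list.
>
> Return a fine rational approximation of the HMM underlying any point of any listed cell.

The distances in step 2 are between known HMMs. They can be estimated by sampling, since $\|P-Q\|=2\,\mathbb E_P(1-Q/P)_+$. The algorithm aborts if a list is empty or has more than $N$ cells.

### 4.2 Main Results

#### 4.2.1 Learning Without Assumptions

**Theorem 4.** *There is an absolute constant $C$ and a randomized algorithm with the following property. For every HMM $\theta^0$ with $k$ states and $n$ symbols, every $T\ge1$ and every $0<\epsilon<1$, given independent samples from $P^T_{\theta^0}$, it runs in time*
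$$
2^{(kn)^C}+(T/\epsilon)^C.
$$
*With probability at least $0.99$, it returns a $k$-state HMM $\hat\theta$ with $\|P^T_{\hat\theta}-P^T_{\theta^0}\|\le\epsilon$.*

The constant $C$ is large, and we bound the number of samples only by the running time. The theorem classifies the complexity of the problem and is not meant as a practical method.

#### 4.2.2 Extrapolation from Short Windows

**Theorem 5.** *For any two $k$-state HMMs over any finite alphabet, and any $Ck\log k\le\ell\le T$,*
$$
\|P^T_\theta-P^T_{\theta'}\|\le(Ck^5T/\ell)^{2k}\,\|P^\ell_\theta-P^\ell_{\theta'}\|.
$$

The exponent of $T/\ell$ is optimal up to a factor of two. Consider a path of $k$ states that advances with probability $1/T$ per step. It emits only zeros, except that the last state emits a one with probability $1/T$. Its distance from the all-zero process is at most $2(\ell/T)^k$ at length $\ell$. At length $T$, the distance is bounded below by a positive function of $k$.

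#### 4.2.3 Both Parameters Are Needed

In the noisy parity problem one must recover $z\in\mathbb F_2^q$ from examples $(a,\langle a,z\rangle+e)$, where $a$ is uniform and $e$ is an independent Bernoulli$(1/10)$ bit. If this is hard, then for binary outputs the running time cannot be polynomial in $k$ (Kearns et al., 1994). The alphabet size cannot be dropped from the parameter either.

**Theorem 6.** *Fix $k$ and $c$ with $4c<\lfloor(k-1)/2\rfloor$. If $k$-state HMMs can be learned to error $1/100$ in time $O_k((nT)^c)$, then noisy parity can be solved in randomized polynomial time.*

## 5 Proofs

We prove Theorem 4 here. Theorems 5 and 6 are proved in the appendices. Until the last step of the proof, assume that the samples are exact and that no randomized subroutine fails.

### 5.1 Estimation Errors

**Lemma 7.** *After round $j$, the list consists of disjoint cells of level $j$, one of which contains $\theta^*$. Every point $\theta$ of every listed cell satisfies*
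$$
\|P^{L_l}_\theta-P^{L_l}_{\theta^*}\|\le m^5\rho_{l-1}\qquad(1\le l\le j).\tag{8}
$$
*There are at most $m^{6D}$ cells of level $0$, and each cell is split into at most $m^{6D}$ parts.*

*Proof.* We use induction on $j$. Lemma 2 justifies the sketches. By (5), step 1 retains $\theta^*$, and afterwards the laws $P^{L_j}_\theta$ on any one cell are within $5m^2\zeta_j$ of each other.

Allowing for rounding, the representative of the cell containing $\theta^*$ is within $6m^2\zeta_j$ of the truth. The winner is therefore within $55m^2\zeta_j$ of the truth, and that cell survives step 2. Every point of a surviving cell is within $(6+63+55)m^2\zeta_j\le m^5\rho_{j-1}$ of the truth. This proves (8).

By (5), each part in step 3 has diameter at most $m^{-3}+m^{-97}$ in the sense of (4). The sketches take values in $[-2,2]$, so the parts are determined by the signs of at most $m^5$ polynomials. Fact A bounds their number by $m^{6D}$. Finally, there are $((u+1)m^2)^D\le m^{6D}$ boxes. ∎

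### 5.2 Comparing Two Models

Fix $\theta=(\pi,A)$ and $\theta'=(\pi',A')$ in the same cell of level $0$. In particular, $\pi\le2\pi'\le4\pi$. Put
$$
\delta_i(L)=\|H^L_{\theta,i}-H^L_{\theta',i}\|,\qquad \sigma_i(L)=\|P^L_{\theta,i}-P^L_{\theta',i}\|.
$$
Then $\sigma_i\le\delta_i$, and $\sigma_i$ is nondecreasing. We also need a measure of relative error:
$$
E_i(L,\gamma)=\sum_{|w|=L}\sum_h\big(|A'_w[i,h]-A_w[i,h]|-\gamma A_w[i,h]\big)_+,\qquad E(L,\gamma)=\sum_i\pi_iE_i(L,\gamma).
$$
Clipping $A'_w[i,h]/A_w[i,h]-1$ to $[-\gamma,\gamma]$ gives an entrywise decomposition
$$
A'_w=A_w\circ(1+F_w)+R_w,\qquad |F_w|\le\gamma,\qquad \sum_{w,h}|R_w[i,h]|=E_i(L,\gamma).\tag{9}
$$

Over $m$ blocks, a relative error $\gamma$ could in principle grow to $m\gamma$. The next lemma shows that it grows only polylogarithmically when the two models have nearly the same output law from each state. This is the step that needs the model to have finitely many states, and not merely low rank.

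**Lemma 8.** *Let $\gamma\le1/6$. Suppose $E(L,\gamma)\le\eta$, and $\sigma_i(mL)\le\xi+\eta/\pi_i$ for all $i$. Then for all $i$ and all $l\le m$,*
$$
\delta_i(lL)\le\Lambda\gamma+3m\xi+m^2\eta/\pi_i,\qquad\text{where }\Lambda=12(C\log m)^k.
$$

*Proof.* We first derive a consequence of Fact C. Let $K_t$ and $K''_t=K_t+\Delta_t$ be stochastic $k\times k$ matrices with $|\Delta_t|\le3\gamma K_t$ entrywise. We claim that
$$
\|e_iK_1\cdots K_l-e_iK''_1\cdots K''_l\|\le\Lambda\gamma.\tag{10}
$$
For $z\in[0,1]$, both matrices $K_t+z\Delta_t\pm\Delta_t/(6\gamma)$ are stochastic. Write them as the expectations of independent random matrices $\Phi^\pm_t$, each having exactly one $1$ in every row. For a set $U$ of states, the function
$$
f(x)=e_i\Phi^{x_1}_1\cdots\Phi^{x_l}_l\mathbf 1_U
$$
is computed by an ordered read-once branching program of width $k$. Moreover,
$$
\frac{d}{dz}\,e_i\prod_t(K_t+z\Delta_t)\mathbf 1_U=6\gamma\sum_t\mathbb E\hat f(\{t\}).
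$$
Integrating over $z$ and maximizing over $U$ proves (10).

Now fix a word $w=y_1\cdots y_l$ made of $l$ blocks of length $L$. Let $\beta_t=A_{y_{t+1}}\cdots A_{y_l}\mathbf 1$. Conditional on $w$, the states at the block boundaries form a Markov chain with transition matrices
$$
K_t[h,h']=A_{y_t}[h,h']\,\beta_t(h')/\beta_{t-1}(h).
$$
Thus $A_w[i,\cdot]=\beta_0(i)\,e_iK_1\cdots K_l$. Define $\beta'_t$ and $K'_t$ in the same way from $\theta'$.

Let $K''_t$ be obtained by normalizing the rows of the matrix with entries $A_{y_t}[h,h'](1+F_{y_t}[h,h'])\beta_t(h')$. Then $|K''_t-K_t|\le3\gamma K_t$, so (10) gives
$$
\delta_i(lL)\le\sigma_i(lL)+\Lambda\gamma+\sum_w\beta'_0(i)\,\|e_iK'_1\cdots K'_l-e_iK''_1\cdots K''_l\|.\tag{11}
$$

Positive vectors $a,a'$ satisfy $\|a'\|\cdot\big\|a'/\|a'\|-a/\|a\|\big\|\le2\|a'-a\|$. Together with (9), this yields
$$
\beta'_{t-1}(h)\,\|K'_t[h,\cdot]-K''_t[h,\cdot]\|
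\le2\sum_{h'}\Big(A'_{y_t}[h,h']\,|\beta'_t(h')-\beta_t(h')|+|R_{y_t}[h,h']|\,\beta_t(h')\Big).
$$
Telescope the last term of (11) with the primed factors on the left, and use the identity
$$
\beta'_0(i)\,(e_iK'_1\cdots K'_{t-1})_h=A'_{y_1\cdots y_{t-1}}[i,h]\,\beta'_{t-1}(h).
$$
After summing over $w$, that term is at most
$$
2\sum_{t=1}^l\mathbb E\big[\sigma_{h_t}(mL)+E_{h_{t-1}}(L,\gamma)\big],
$$
where $h_0=i,h_1,\dots$ are the boundary states under $\theta'$. By (2), $\Pr[h_t=h]\le4\pi_h/\pi_i$. Each expectation is therefore at most $\xi+4(k+1)\eta/\pi_i$. Substituting into (11) proves the lemma. ∎

Lemma 8 turns a bound on relative error into a bound on $L_1$ error. To iterate it, we need to convert back.

**Lemma 9.** *Let $\varrho\ge\rho_0$ and $(4u)^s\gamma\le1$. Suppose $\delta_i(lL)\le2^{-s}\gamma$ whenever $l\le m$ and $\pi_i\ge\varrho$. Then*
$$
E\big(mL,(4u)^s\gamma\big)\le m^2\big(E(L,\gamma)+\varrho\big).
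$$

*Proof.* Put $g=2^s$, so that $m=g^s$. We show that
$$
E(gL,4u\gamma)\le8g\big(E(L,\gamma)+2k\varrho\big).\tag{12}
$$
The same argument applies with $(L,\gamma)$ replaced by $(g^aL,(4u)^a\gamma)$, for each $a<s$. Iterating then proves the lemma, since $4k(8g)^s\le m^2$.

Start from (9). In each row with $\pi_i\ge\varrho$, subtract from $F$ its mean under $H^L_{\theta,i}$. Both models are stochastic, so this mean is at most $E_i(L,\gamma)$ in absolute value. In all other rows, replace $F$ by zero. Call the result $\tilde F$. In every row,
$$
|\tilde F|\le2\gamma\qquad\text{and}\qquad\mathbb E|\tilde F|\le2\gamma/g.
$$
The kernel $\tilde H=H^L_\theta\circ(1+\tilde F)$ is stochastic. Its $\pi$-weighted distance from $H^L_{\theta'}$ is at most $2E(L,\gamma)+2k\varrho$. Under $\theta'$, the state distribution started from $\pi$ stays below $4\pi$. Hence, by (1), the $\pi$-weighted distance between $\tilde H^g$ and $H^{gL}_{\theta'}$ is at most $8g(E(L,\gamma)+k\varrho)$.

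It remains to compare $\tilde H^g$ with $H^{gL}_\theta$. Run $\theta$ for $g$ blocks from any state, and record the boundary states. The likelihood ratio of this path is $Y=\prod_t(1+\tilde F_t)$. Put $X=\sum_t|\tilde F_t|$, so that $|Y-1|\le e^X-1$. Conditioning one block at a time gives
$$
\mathbb E\,e^{X/(2\gamma)}\le(1+2/g)^g\le e^2.
$$
Since $2u\gamma\le1$,
$$
\mathbb E\,(|Y-1|-4u\gamma)_+\le\mathbb E\big[e^X\mathbf 1\{X>2u\gamma\}\big]\le e^{3-u}\le\varrho.
$$
By Jensen's inequality, the left side cannot increase when the intermediate states are summed out. Adding the two errors proves (12). ∎

We still need the hypothesis on $\sigma_i$ in Lemma 8, which the data do not supply directly. For a model $\theta$, define the norms
$$
|c|_j=V_{L_j}(c)+m^{-20}\|c\|.
$$
An integer interval $[a,b]$ is a *plateau* of $\theta$ if $|c|_b\le m^{10}|c|_a$ for every $c\in\mathbb R^k$. On a plateau, two state distributions that predict alike for $L_a$ steps also predict alike for $L_b$ steps.

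**Lemma 10.**

1. *For every model and every $J\le S$, the set $\{0,\dots,J\}$ can be partitioned into at most $3k$ plateaus.*
2. *If $[a,b]$ is a plateau of both $\theta$ and $\theta'$, and $L_{a+41}\le L\le L_b$, then*
$$
\sigma_i(L)\le\sigma_i(L_{a+41})+6m^{-10}+2\|P^L_\theta-P^L_{\theta'}\|/\pi_i.
$$

*Proof.* For the first claim, choose maximal plateaus from left to right. Let $M_j$ be the largest absolute determinant of $k$ vectors in the unit ball of $|\cdot|_j$. Since $m^{-20}\|c\|\le|c|_j\le2\|c\|$, the sequence $M_j$ decreases by a total factor of at most $(2m^{20})^k$.

Let $a<a'$ be consecutive left endpoints. Some $c$ has $|c|_a\le1$ and $|c|_{a'}>m^{10}$. In a basis attaining $M_{a'}$, this vector has a coordinate larger than $m^{10}/k$ in absolute value. Exchanging it into the basis shows that $M_a\ge(m^{10}/k)M_{a'}$. There are therefore fewer than $3k$ such pairs.

For the second claim, we have $P_{\theta,i}\le P_\theta/\pi_i$ at every length. The relative entropy of the first law with respect to the second is thus at most $\ln(1/\nu)\le u$.

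Given a prefix $y$, let $c(y)$ be the difference between the posterior distributions of the current state under the two starts $i$ and $\pi$. Apply the chain rule over $m^{41}$ blocks of length $L_a$, followed by the inequalities of Pinsker and Jensen. This gives
$$
m^{-41}\sum_{0\le l<m^{41}}\mathbb E_{y\sim P^{lL_a}_{\theta,i}}V_{L_a}(c(y))\le\sqrt{2u/m^{41}}\le m^{-20}/2.
$$
The same holds for $\theta'$. So for some common $l$, the expectation is at most $m^{-20}$ in both models. The plateau property then gives $\mathbb E\,V_{L_b}(c(y))\le3m^{-10}$.

Write words of length $L$ as $yz$ with $|y|=lL_a$. We have shown that $P^L_{\theta,i}$ is within $3m^{-10}$ of the law $P_{\theta,i}(y)P_\theta(z\mid y)$, and likewise for $\theta'$. The distance between these two new laws is at most
$$
\sigma_i(lL_a)+\frac1{\pi_i}\sum_yP_\theta(y)\,\|P_\theta(\cdot\mid y)-P_{\theta'}(\cdot\mid y)\|
\le\sigma_i(L_{a+41})+\frac{2\|P^L_\theta-P^L_{\theta'}\|}{\pi_i}.\qquad∎
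$$

Combining the three lemmas shows that two models that fit the data cannot drift apart along a plateau.

**Lemma 11.** *Let $[a,b]$ be a plateau of both $\theta$ and $\theta'$, and let $a'=a+41<b$. Suppose that*

- *both models satisfy (8) for all $l\le b$;*
- *their corresponding entries are within a factor $1+m^{-10}$;*
- *$\delta_i(L_j)\le m^{-10}$ for all $j\le a'$ and all $j$-heavy $i$.*

*Then $\delta_i(L_j)\le m^{-6}$ for all $j\le b$ and all $j$-heavy $i$.*

*Proof.* Put $\lambda=(8u)^s(\Lambda+1)$ and $\gamma_j=m^{-7}\lambda^j$. By (3), $\gamma_j\le m^{-6}$ for all $j\le S$. We prove by induction that
$$
E(L_j,\gamma_j)\le\rho_j\qquad(j\le b).\tag{13}
$$
For $j=0$ the left side is zero. Assume (13) for some $j<b$, and put $\varrho=m^{20}\rho_j$. We claim that
$$
\delta_i(lL_j)\le(\Lambda+1)\gamma_j\qquad\text{whenever }l\le m\text{ and }\pi_i\ge\varrho.\tag{14}
$$

If $j<a'$, then (1), (2) and the third hypothesis bound the left side by $m(m^{-10}+4k\rho_j/\pi_i)\le m^{-7}$.

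Suppose instead that $j\ge a'$. For every $i$ we have $\sigma_i(L_{a'})\le m^{-10}+4\rho_{a'}/\pi_i$. Indeed, this follows from the third hypothesis if $i$ is $a'$-heavy, and otherwise the right side exceeds $2$. Lemma 10 and (8) now give
$$
\sigma_i(L_{j+1})\le7m^{-10}+(4\rho_j+4m^5\rho_j)/\pi_i\le m^{-9}+m^6\rho_j/\pi_i.
$$
Apply Lemma 8 with $\xi=m^{-9}$ and $\eta=m^6\rho_j$. It bounds the left side of (14) by $\Lambda\gamma_j+3m^{-8}+m^{-12}$. This proves (14) in both cases.

Now apply Lemma 9 with $\gamma=2^s(\Lambda+1)\gamma_j$. It gives
$$
E(L_{j+1},\gamma_{j+1})\le m^2(\rho_j+m^{20}\rho_j)\le\rho_{j+1},
$$
which completes the induction. Finally, (14) with $l=m$ gives $\delta_i(L_{j+1})\le\gamma_{j+1}\le m^{-6}$ for every $(j+1)$-heavy state $i$. ∎

### 5.3 Proof of Theorem 4

Lemma 7 alone would allow $m^{6D(S+1)}$ cells, which is no better than grid search. Lemma 11 shows that substantial branching happens in only $O(k)$ rounds.

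**Lemma 12.** *Every list has at most $N$ cells.*

*Proof.* Consider the list of level $J$, and choose one point in each of its cells. Classify these points by their partitions from Lemma 10. There are at most $2^S$ classes.

Fix a class, and call a cell of any level *occupied* if it contains a point of that class. Regard $\Theta$ as the single cell of level $-1$. We show that for each plateau $[a,b]$ of the class, the number of occupied cells grows by a factor of at most $m^{300D}$ from level $a-1$ to level $b$.

Put $a'=a+41$. By Lemma 7, the growth up to level $\min\{a',b\}$ is at most $m^{252D}$. If $b\le a'$, we are done.

Otherwise, fix an occupied cell of level $a'$, and subdivide it for the purposes of the analysis. Cut each side of its box into $m^8$ equal parts. Also cut according to the values $\lfloor m^{12}q(\theta)\rfloor$, for every polynomial $q$ used in step 3 to form this cell or one of its ancestors. There are at most $m^{13}$ cutting polynomials, so Fact A gives at most $m^{14D}$ pieces.

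By (5) and Lemma 7, any two points of the class that lie in the same piece satisfy the hypotheses of Lemma 11. Let $a'<j\le b$, and suppose two such points also lie in the same cell of level $j-1$. By Lemma 11 and (5), every polynomial used to split that cell differs between them by at most
$$
m^{-6}+2m^{-97}<m^{-4}.
$$
On all such points, then, each of these polynomials takes values in at most two adjacent grid intervals. The child containing a point is determined by the signs of at most $kr$ polynomials, so there are at most $(Cdkr)^D$ possibilities. By (3), the product of these factors over all the remaining levels is at most $m$.

The growth over the plateau is therefore at most $m^{252D+14D+1}\le m^{300D}$. There are at most $3k$ plateaus, so the list has at most $2^Sm^{900kD}\le m^S=N$ cells. ∎

*Proof of Theorem 4.* First suppose $T<u^2$. Then $P^T_\theta$ is exactly a polynomial of degree at most $d$ on the set of all $k$-state HMMs, and the sum of its coefficient norms is at most $(kn)^{T+1}\le2^m$. Sketch it with $\zeta=N^{-2}$, and carry out step 1 once, with this accuracy, on the original samples. The target is retained, and by (5) every retained point has error at most $5m^2N^{-2}\le\epsilon/2$. Output a rounding of any such point.

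Now suppose $T\ge u^2$, and run RefineCells. By Lemmas 7 and 12 it does not abort. By (8) with $l=S$, every point of the final list is within $1/N$ of $P^N_{\theta^*}$. Lemma 1 gives error at most $\epsilon/2$ before the final rounding, and hence at most $\epsilon$ after it.

Each cell is described by $O(D+Skr)\le m$ polynomial conditions with $\mathrm{poly}(m)$-bit coefficients. Each use of Fact A therefore costs $m^{O(D)}=\mathrm{poly}(N)$. There are $S$ rounds with at most $N$ cells each, and every statistical accuracy required is at least $N^{-101}$. The total time and sample size are thus $\mathrm{poly}(N)$, even when each randomized subroutine is run with failure probability $2^{-N}$.

The probability that any subroutine or any simulated sample fails is at most $\mathrm{poly}(N)(2^{-N}+\nu)<0.01$. The stated time bound follows from $N\le2^{O(S^7)}+(T/\epsilon)^8$ and $S=O(k^3n)$. ∎

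## Appendix A: Proof of Theorem 5

The notation in each appendix is local to it. Put $d=2k$, $M_x=A_x\oplus A'_x$, and $V_t(v)=\sum_{|w|=t}|vM_w\mathbf 1|$. The distance between the two models at length $t$ is $V_t(\pi,-\pi')$.

Given a norm $|\cdot|$, the *$t$-step gain* of a family $(M_x)$ is $\sup_{v\ne0}\sum_{|w|=t}|vM_w|/|v|$. We use the following perturbation rule. Suppose a family has gain at most $g$ for every number of steps up to $t$. If we add a family with one-step gain at most $1/(2gt)$, these gains remain at most $g(1+1/(2t))^t\le2g$. This follows by expanding the products.

In the $L_1$ norm, all gains of $M$ are at most $1$. For $\delta>0$, its one-step gain is at most $2$ in the norm
$$
|v|_*=\sum_{t\ge0}2^{-t}V_t(v)+\delta\|v\|.
$$
Apply John's theorem to both norms, and diagonalize the two resulting quadratic forms simultaneously. This gives coordinates $v_i$ and weights $\sigma_1\ge\dots\ge\sigma_d>0$ such that
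$$
\|v\|\le\sum_i|v_i|\le d\|v\|,\qquad |v|_*\le\sum_i\sigma_i|v_i|\le d|v|_*.
$$
In the norm $\sum_i|v_i|$, all gains of $M$ are at most $d$. In these coordinates we also have $\sum_x|M_x[i,j]|\le2d\sigma_i/\sigma_j$.

Fix $t\ge1$ and put $G=8d^3t$. Divide the indices into consecutive groups by cutting after $i$ whenever $\sigma_{i+1}<\sigma_i/G$. Write $M=U+R$, where $R$ consists of the entries $[i,j]$ with $j$ in an earlier group than $i$. In the norm $\sum_i|v_i|$, the family $R$ has one-step gain at most $2d^2/G$. By the perturbation rule, $U$ has gain at most $2d$ for up to $t$ steps.

Define new weights by $\omega_1=1$, with $\omega_{i+1}=\omega_i$ within a group and $\omega_{i+1}=G\omega_i\sigma_{i+1}/\sigma_i$ at a cut. These weights are nonincreasing and constant on groups. Products of the $U_x$ are block upper triangular, so their gains remain at most $2d$ in the norm $\sum_i\omega_i|v_i|$.

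If $j$ is in an earlier group than $i$, then $(\sigma_i/\sigma_j)(\omega_j/\omega_i)\le1/G$. So $R$ still has one-step gain at most $2d^2/G$ in this norm. A second use of the perturbation rule bounds the $t$-step gain of $M$ in this norm by $4d$.

The ratios $\omega_i/\sigma_i$ vary by a factor of at most $G^{d-1}$. The $t$-step gain of $M$ in $|\cdot|_*$ is therefore at most $4d^2G^{d-1}\le G^d$. Letting $\delta\to0$ gives
$$
V_t(v)\le(8d^3t)^d\,W,\qquad\text{where }W=\sum_{t'\ge0}2^{-t'}V_{t'}(v).
$$
Choose $\ell_0=O(k\log k)$ with $\sum_{t>\ell_0}2^{-t}(8d^3t)^d\le1/2$. Then $W\le2V_{\ell_0}(v)+W/2$, and so
$$
V_t(v)\le4(8d^3t)^d\,V_{\ell_0}(v).
$$
This bound does not depend on the alphabet. Apply it to blocks of $b=\lfloor\ell/\ell_0\rfloor$ symbols, with $t=\lceil T/b\rceil\le3\ell_0T/\ell$. The theorem follows because $V_t$ is nondecreasing in $t$. ∎

## Appendix B: Proof of Theorem 6

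Let $z\in\mathbb F_2^q$ be the secret, and put $g=\lfloor(k-1)/2\rfloor$. Constants in this proof may depend on $k$. The alphabet is $\{1,\dots,q,\#_0,\#_1\}$.

The HMM passes through $g$ phases and maintains one parity bit, initially zero. At each step, with probability $1-q^{-3}$, it emits a uniform letter $x\in\{1,\dots,q\}$ and adds $z_x$ to its bit. Otherwise it emits a marker and ends the phase. The first $g-1$ markers are $\#_0$. The last marker is indexed by the parity bit, flipped with probability $1/10$. The model then enters an absorbing state that emits $\#_0$. It has $2g+1\le k$ states. With $T=100gq^3$, the last marker appears within $T$ steps with probability at least $0.99$.

Let $W$ be the total number of letters, and let $a\in\mathbb F_2^q$ record the parities of the letter counts. The last marker is a noisy copy of $\langle a,z\rangle$. The event $W<q^2$ requires every phase to be short, so it has probability at most $q^{-g}$. Given any value $W\ge q^2$, the vector $a$ is within $e^{-\Omega(q)}$ of uniform on the vectors whose weight is congruent to $W$ modulo $2$. Indeed, every Fourier coefficient of its law, except those of the empty and full sets, is at most $(1-2/q)^W\le e^{-2q}$ in absolute value.

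We can therefore simulate a sample as follows.

1. Draw the phase lengths. If the last marker falls after time $T$, fill in uniform letters and stop.
2. Otherwise, draw noisy parity examples until one has a vector $a$ whose weight is congruent to $W$.
3. Choose a uniform word of length $W$ with count parities $a$, and use the example's label for the last marker.

Step 3 takes polynomial time, because the number of ways to complete a word depends only on the remaining length and on a Hamming distance.

Each simulated sample has total variation error $O(q^{-g})$. The learner uses $O(q^{4c})=o(q^g)$ samples, so its success probability changes by $o(1)$.

Suppose it succeeds. Predict the last marker of a sequence by comparing the probabilities that the hypothesis assigns to its two possible values. A wrong prediction of the noiseless parity contributes to the $L_1$ error at least $0.8$ times the probability of the rest of the sequence. Such errors therefore have total probability at most $1/80$.

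Given a uniform vector $a$, draw phase lengths conditional on $W$ being congruent to the weight of $a$, and generate a word as in step 3. The parity of $W$ is within $o(1)$ of uniform, so this word has the correct law up to $o(1)$. We obtain a randomized predictor $h(a)$ that equals $\langle a,z\rangle$ with probability at least $0.9$. For each $x$, a majority vote of $h(a)+h(a+e_x)$ over $O(\log q)$ independent uniform vectors $a$ then recovers $z_x$ with high probability. ∎
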